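# A Short Proof of the Incomplete Vertex Theorem for Optimisation over the Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multi-objective linear programme with a nonempty compact feasible set and no common minimiser of its objectives. Liu and Ehrgott showed that a linear function with at least one positive coefficient attains its maximum over the non-dominated set at an incomplete vertex of the upper image, that is, a vertex lying in a face that contains a dominated point. We prove this theorem with one ratio test and one inequality. The only external result used is the description of a polyhedron by its vertices and its recession cone. The proof shows that every optimal vertex is incomplete, and it also yields the counterpart of the theorem in dual objective space.

**Keywords:** Multi-objective linear programming, optimisation over the efficient set, upper image, incomplete vertex, duality.

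## 1. Introduction

In multi-objective optimisation several criteria compete, and there are usually many efficient solutions, each representing a different compromise. When only one of them can be implemented, a natural way to choose it is to optimise a further function over the efficient set. This set is in general nonconvex even when all data are linear, so it is useful to know in advance where an optimal solution can be found.

Liu and Ehrgott [6] answered this question for a linear function of the objective values of a multi-objective linear programme with a compact feasible set. If the function to be maximised has no positive coefficient, the problem reduces to linear programming. Otherwise, their main structural result [6, Theorem 5] says that the search can be confined to the incomplete vertices of the upper image. Their dual algorithm is built on this theorem.

We give a direct proof. An optimal vertex is the unique minimiser of a weighted sum with positive weights. We subtract a multiple of the function being maximised from this weighted sum, stopping when a weight reaches zero. The vertex remains a minimiser, and the zero weight shows that it is incomplete.

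Section 2 fixes the notation, and Section 3 reviews the earlier proof and related work. Section 4 contains the new proof. In Section 5 we deduce the dual statement, and Section 6 concludes.

## 2. Preliminaries

For vectors $y^1,y^2\in\mathbb R^p$, the relations $y^1\leqq y^2$ and $y^1<y^2$ are meant componentwise. We write $\mathbb R^p_{\geqq}$ and $\mathbb R^p_{\leqq}$ for the non-negative and non-positive orthants, $e^k$ for the $k$-th unit vector, and $e$ for the vector of ones.

We consider the multi-objective linear programme (MOLP)

$$\min\{Cx : x\in\mathcal X\},\tag{1}$$

where $C\in\mathbb R^{p\times n}$ and $\mathcal X\subseteq\mathbb R^n$ is a nonempty compact polyhedron. Its image in objective space is $\mathcal Y:=C\mathcal X$, and its *upper image* is the polyhedron $\mathcal P:=\mathcal Y+\mathbb R^p_{\geqq}$. As in [6], we assume throughout that the objectives have no common minimiser. In particular, $p\geqq2$.

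A point $y\in\mathcal P$ is *dominated* if $y'\leqq y$ for some $y'\in\mathcal P\setminus\{y\}$, and *non-dominated* otherwise. The set $\mathcal P_N$ of non-dominated points is the image of the efficient set of (1). Given $\mu\in\mathbb R^p$, the problem of interest is

$$\max\{\mu^Ty : y\in\mathcal P_N\}.\tag{2}$$

A *face* of $\mathcal P$ is a nonempty set consisting of all minimisers over $\mathcal P$ of some non-zero linear function. A *vertex* is a point that forms a face by itself, and $V_{\mathcal P}$ denotes the set of vertices.

**Definition 1** ([6, Definition 5]). *A vertex of $\mathcal P$ is complete if every face of $\mathcal P$ containing it is a subset of $\mathcal P_N$. Otherwise it is incomplete.*

We use one textbook fact [10, Chapter 8]: a nonempty polyhedron containing no line has a finite, nonempty set of vertices, and is the sum of their convex hull and its recession cone. Since $\mathcal Y$ is bounded, the recession cone of $\mathcal P$ is $\mathbb R^p_{\geqq}$, so

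$$\mathcal P=\operatorname{conv}V_{\mathcal P}+\mathbb R^p_{\geqq}.\tag{3}$$

There are at least two vertices, because by (3) a sole vertex would belong to $\mathcal Y$ and minimise all objectives at once.

**Example 1.** Let $C$ be the $2\times2$ identity matrix and let

$$\mathcal X=\{x\in\mathbb R^2 : 3\leqq2x_1+x_2\leqq6,\ \ 3\leqq x_1+2x_2\leqq6\}.$$

Then $\mathcal Y$ is the rhombus with vertices $(0,3)^T$, $(1,1)^T$, $(3,0)^T$ and $(2,2)^T$. The first three are the vertices of $\mathcal P$. Among them, $(1,1)^T$ is complete and the other two are incomplete.

## 3. A Review of Earlier Work

### 3.1. *The proof of Liu and Ehrgott*

Optimisation over the efficient set goes back to Philip [7]. Benson [2] studied the linear case, including attainment of the optimum at an efficient vertex, and Yamamoto [11] surveys the algorithms.

The only earlier proof of the incomplete vertex theorem known to us is that of [6]. It combines four auxiliary results, numbered here as in the accepted manuscript:

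- an optimal vertex exists (Theorem 1);
- a vertex of $\mathcal Y$ with no better neighbour maximises $\mu^Ty$ over $\mathcal Y$ (Proposition 3);
- maximisation over $\mathcal Y$ shares an optimal solution with (2) if and only if $\mu\in\mathbb R^p_{\leqq}$ (Theorem 4);
- for all other $\mu$, a complete vertex has a better neighbour (Proposition 4).

The "only if" part of the third statement needs a correction. In Example 1 with $\mu=(3,1)^T$, the maximiser over $\mathcal Y$ is the non-dominated point $(3,0)^T$. The argument can be repaired by working with $\mathcal P$ and all its edges, including the unbounded ones. The repaired proof still depends on the edge optimality criterion of the simplex method, that is, on the theorem that the edges at a vertex generate all feasible directions there.

The proof in Section 4 needs neither this criterion nor any notion of edge or neighbour, and it makes no comparison between the faces of $\mathcal Y$ and those of $\mathcal P$. It assumes none of the four results above.

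### 3.2. *Weight space arguments*

Our tools are standard. Representation (3) and the existence of positive weights exposing a vertex are basic to weight set decomposition, see Przybylski et al. [8] and Bachtler [1, Lemmas 3.4 and 3.14]. Moving an objective vector along a line is the idea of parametric linear programming [4]. The closest use of this device that we know is by Przybylski et al. [9, Proposition 5]. They combine weights to show that a point whose weight set contains only positive weights lies only on non-dominated facets of the convex hull of a set of outcomes.

For $\mu=e^k$, problem (2) asks for a nadir value. Ehrgott and Tenfelde-Podehl [3] showed that nadir values can be found from subproblems with one objective deleted. Corollary 1 below is an analogue of their result for an MOLP and any $\mu$ with a positive component.

## 4. Optimal Solutions in Primal Objective Space

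### 4.1. *The incomplete vertex theorem*

Theorem 1 contains [6, Theorem 5].

**Theorem 1.** *Let $\mu\in\mathbb R^p\setminus\mathbb R^p_{\leqq}$. Then (2) has an optimal solution in $V_{\mathcal P}$, and every optimal solution in $V_{\mathcal P}$ is an incomplete vertex.*

*Proof.* By definition, each vertex $a$ is the unique minimiser over $\mathcal P$ of some function $\lambda^Ty$. Comparing $a$ with the points $a+e^j\in\mathcal P$ gives $\lambda>0$, and hence $a\in\mathcal P_N$. Also $\mathcal P_N\subseteq\operatorname{conv}V_{\mathcal P}$ by (3), since adding a non-zero element of $\mathbb R^p_{\geqq}$ to a point of $\mathcal P$ gives a dominated point. Thus a vertex with the largest value of $\mu^Ty$ solves (2).

Let $y^*$ be any optimal vertex, and let $\lambda>0$ be its weight vector as above. Set

$$t:=\min\{\lambda_j/\mu_j : \mu_j>0\},\qquad w:=\lambda-t\mu,$$

and let $k$ attain the minimum. Then $t>0$, $w\geqq0$ and $w_k=0$. Every vertex $y\ne y^*$ satisfies

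$$w^T(y-y^*)=\underbrace{\lambda^T(y-y^*)}_{>0}+t\,\underbrace{\mu^T(y^*-y)}_{\geqq0}>0.\tag{4}$$

Such a vertex exists, so $w\neq0$. By (3), (4) and $w\geqq0$, the point $y^*$ minimises $w^Ty$ over $\mathcal P$. So does the dominated point $y^*+e^k$, because $w_k=0$. The face defined by $w$ contains both points, and therefore $y^*$ is incomplete. $\square$

The assumption that there is no common minimiser served only to ensure $w\neq0$. If there is one and $p\geqq2$, then $\mathcal P$ is a translated orthant, and its only vertex is plainly optimal and incomplete.

**Example 2.** In Example 1 with $\mu=(3,1)^T$, the optimal vertex is $y^*=(3,0)^T$, and we may take $\lambda=(1,3)^T$. Then $t=1/3$, $k=1$ and $w=(0,8/3)^T$. The face defined by $w$ is the horizontal ray starting at $y^*$. For $\mu=(-1,-1)^T$, the only optimal solution is the complete vertex $(1,1)^T$, so the hypothesis on $\mu$ cannot be omitted.

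### 4.2. *Deleting an objective*

The strictness of (4) gives more precise information about the optimal vertices.

**Corollary 1.** *Let $\mu\in\mathbb R^p\setminus\mathbb R^p_{\leqq}$ and let $y^*$ be an optimal vertex of (2). There is an index $k$ with $\mu_k>0$ such that the ray $\{y^*+se^k : s\geqq0\}$ is a face of $\mathcal P$. Deleting the $k$-th component of $y^*$ gives a vertex of the upper image of (1) with the $k$-th objective deleted.*

*Proof.* Take $k$ and $w$ from the proof of Theorem 1, and put $w':=w+\epsilon(e-e^k)$. For small $\epsilon>0$, the finitely many strict inequalities (4) also hold for $w'$. Moreover, $w'_k=0$ and $w'_j>0$ for $j\ne k$. By (3), the minimisers of $w'^Ty$ over $\mathcal P$ are exactly the points of the ray.

Deleting the $k$-th coordinate maps $\mathcal P$ onto the upper image of the smaller problem. It maps the ray to a single point, which is the unique minimiser for the remaining components of $w'$. $\square$

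## 5. Optimal Solutions in Dual Objective Space

For $v\in\mathbb R^p$ let $\lambda(v):=(v_1,\dots,v_{p-1},1-\sum_{i=1}^{p-1}v_i)^T$. By linear programming duality and (3), the lower image of the geometric dual of (1), as used in [5, 6], is

$$\mathcal D=\{v\in\mathbb R^p : \lambda(v)\geqq0,\ \ v_p\leqq\lambda(v)^Ty\ \text{ for all }y\in V_{\mathcal P}\}.$$

A face of $\mathcal D$ is *$\mathcal K$-maximal* if none of its points can be moved in direction $e^p$ without leaving $\mathcal D$. To a vertex $y$ of $\mathcal P$ we associate the face

$$F(y):=\{v\in\mathcal D : v_p=\lambda(v)^Ty\},$$

which is written $H^*(y)\cap\mathcal D$ in [6].

**Definition 2** ([6, Definitions 6 and 7]). *A $\mathcal K$-maximal facet of $\mathcal D$ is incomplete if it intersects, in a set of dimension $p-2$, some facet that is not $\mathcal K$-maximal.*

The next result is [6, Theorem 8], with the hypothesis on $\mu$ made explicit. It follows from (4) without the correspondence between the faces of $\mathcal P$ and $\mathcal D$ that is used there.

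**Corollary 2.** *Let $\mu\in\mathbb R^p\setminus\mathbb R^p_{\leqq}$ and let $y^*$ be an optimal vertex of (2). Then $F(y^*)$ is an incomplete $\mathcal K$-maximal facet of $\mathcal D$.*

*Proof.* Take $\lambda$, $w$ and $k$ from the proof of Theorem 1, and let $\Lambda:=\{\omega\in\mathbb R^p_{\geqq} : e^T\omega=1\}$. The map $v\mapsto\lambda(v)$ is an affine bijection from $F(y^*)$ onto

$$\Lambda^*:=\{\omega\in\Lambda : \omega^T(y-y^*)\geqq0\ \text{ for all }y\in V_{\mathcal P}\setminus\{y^*\}\}.$$

The inequalities defining $\Lambda^*$ within $\Lambda$ are strict at $\lambda/e^T\lambda$. Hence $\Lambda^*$ has dimension $p-1$, and $F(y^*)$ is a facet. It is $\mathcal K$-maximal because $v_p\leqq\lambda(v)^Ty^*$ on $\mathcal D$.

By (4), the same inequalities are strict at $w/e^Tw$. Thus $\Lambda^*$ contains a relative neighbourhood of this point in the $(p-2)$-dimensional simplex $\{\omega\in\Lambda : \omega_k=0\}$. It follows that $F(y^*)$ meets

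$$G:=\{v\in\mathcal D : \lambda_k(v)=0\}$$

in a set of dimension $p-2$. The face $G$ contains $v-se^p$ for all $v\in G$ and $s\geqq0$. It therefore has dimension $p-1$ and is a facet that is not $\mathcal K$-maximal. $\square$

## 6. Conclusion

The incomplete vertex theorem of Liu and Ehrgott follows from the fact that an optimal vertex of (2) remains a minimiser when its weight vector is moved in direction $-\mu$, as long as the weights stay non-negative. If $\mu$ has a positive component, one weight eventually vanishes. The resulting vector exhibits the face of the upper image that the theorem requires, names an objective that can be deleted, and locates the corresponding incomplete facet in dual objective space.
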